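# One Exact Function Value per Random Sample: Nearly Tight Query Complexity of Nonconvex Composite Finite Sums above Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced gradient-free methods reach the rate $O(1/T)$ on a smooth nonconvex finite sum with a convex regularizer, but they evaluate each sampled loss at several points. Bandit feedback does not allow this. The learner commits to a point, a uniformly random component is drawn, and only its index and one value are returned. We study this model with exact real values. For $n$ components that are $L$-smooth on $\mathbb R^d$ and initial gap $\Delta$, put $K=L\Delta/\epsilon^2$ and

$$M=\min\{(nd)^{2/3},\,n^{3/4}d^{1/4}\}+d\sqrt n .$$

We give a proximal method that finds an $\epsilon$-stationary point with $O(nd\log(2n)+MK)$ expected queries. It uses geometrically shrinking perturbations to choose the direction of a finite difference after seeing which component was drawn. We also prove that every randomized algorithm needs $\Omega(nd+MK/\log^4(ndK))$ queries, provided that $K\ge C_0$ and $d\ge C_0\log^2(ndK)$ for an absolute constant $C_0$. In this range the complexity has three regimes, with transitions at $d=n^{1/5}$ and $d=n^{1/3}$. Above the second transition, bandit feedback is as good as free choice of the component, up to logarithms.

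## 1 Introduction

Many black-box learning problems have the form

$$\min_{x\in\mathbb R^d}F(x)=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

Each $f_i$ is smooth, possibly nonconvex, and accessible only through its values. The regularizer $\psi$ is known, convex and possibly nonsmooth. Huang et al. (2019) combined zeroth-order gradient estimators with proximal SVRG and SAGA, and obtained the rate $O(d/T)$ for (1) with a coordinate estimator. Bandit problems are among their motivating examples.

Their algorithms, and later variance-reduced ones, evaluate a sampled component at two or more points. Consider instead a service with $n$ returning users. It deploys a model, a random user arrives, and the service records that user's identity and loss. It cannot test a second model on the same visit. Even one finite difference must wait until the user returns, and variance reduction compares two finite differences of the same user along the same direction.

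One can wait for all users at $d+1$ points in each iteration, at a cost of about $nd$ queries. How much of the benefit of variance reduction survives when the algorithm is allowed one value per random sample? We answer this question up to logarithms, for exact values and at least polylogarithmic dimension.

**Table 1.** Function queries for $\mathbb E\|g_\eta(x)\|^2\le\epsilon^2$, where $g_\eta$ is the gradient mapping. Only terms proportional to $K=L\Delta/\epsilon^2$ are shown, and $\Lambda=\log(ndK)$. The lower bounds assume that $K$ exceeds an absolute constant.

| Result | Access | Restriction | Queries |
|---|---|---|---|
| ZO-ProxSVRG/SAGA (Huang et al. 2019) | several values per sample | coordinate estimator | $O(d^2n^{2/3}K)$ |
| ZIVR (Zhang and Tang 2026) | several values per sample | | $O(dn^{2/3}K)$ |
| SPIDER-SZO (Fang et al. 2018) | several values per sample | $\psi=0$ | $O(d\sqrt nK)$ |
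| Xia and Yuan (2026) | exact values | $n=1$, $d\gtrsim K\log K$ | $\Omega(dK)$ |
| Theorem 1 | one value per random sample | exact values | $O(MK)$ |
| Theorem 2 | chosen component | $d\gtrsim\Lambda^2$ | $\Omega(d\sqrt nK/\Lambda^3)$ |
| Theorem 3 | one value per random sample | $d\gtrsim\Lambda^2$ | $\Omega(MK/\Lambda^4)$ |

### Main Contributions

Write $M_0=\min\{(nd)^{2/3},n^{3/4}d^{1/4}\}$. Then

$$M=M_0+d\sqrt n\asymp\begin{cases}(nd)^{2/3},&d\le n^{1/5},\\ n^{3/4}d^{1/4},&n^{1/5}\le d\le n^{1/3},\\ d\sqrt n,&d\ge n^{1/3}.\end{cases}\tag{2}$$

- We give a method, OP-ProxVR, that receives one index and one exact value per query. It converges at the rate $O(1/T)$ with $O(M)$ amortized expected queries per iteration after initialization. It needs no bound on gradients or their variance.
- We prove that all three regimes of (2) are optimal up to $\Lambda^4$ among randomized algorithms, when $K\ge C_0$ and $d\ge C_0\Lambda^2$.
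- To reach the first two regimes, we construct a hard function with about $K/\Lambda^3$ stages that records its progress in only $O(\Lambda^2)$ coordinates.

## 2 Related Works

Zeroth-order proximal methods for (1) include those of Ghadimi, Lan and Zhang (2016), Huang et al. (2019), and Zhang and Tang (2026). Recursive estimators give the leading term $d\sqrt nK$ in the smooth case (Fang et al. 2018; Ji et al. 2019). All these methods evaluate a sampled component more than once. The outer loop of our method follows the nested variance reduction of Zhou, Xu and Gu (2018).

One-point estimators (Flaxman, Kalai and McMahan 2005) and residual feedback (Zhang et al. 2022) need one value per draw. They treat the draw as noise and have slower rates in the stochastic setting. Arjevani et al. (2020) study a different restriction on finite sums, in which the indices are hidden. Our shrinking perturbations were suggested by the bisection attack of Ben-Eliezer and Yogev (2020) on random sampling.

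Lower bounds for stationarity usually hide one orthogonal direction per stage (Carmon et al. 2020), so the dimension must exceed the number of stages. Low dimensions are studied by Vavasis (1993) and Bubeck and Mikulincer (2020). The closest exact-value lower bound is that of Xia and Yuan (2026). As in their construction, we separate the variables that record progress from those that carry an estimation problem. The proof of Theorem 2 uses a Gaussian version of the dense hiding idea of Peng, Tang and Jia (2026). These bounds all allow repeated evaluation of a component, so they do not capture the term $M_0$.

## 3 Zeroth-Order Proximal Methods and Their Oracles Revisited

A zeroth-order proximal method builds an estimate $v_t$ of $\nabla f(x_t)$ and sets

$$x_{t+1}=\operatorname{Prox}_{\eta\psi}(x_t-\eta v_t),\qquad \operatorname{Prox}_{\eta\psi}(x)=\arg\min_y\Big\{\psi(y)+\frac{\|y-x\|^2}{2\eta}\Big\}.\tag{3}$$

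We distinguish two oracles.

- **Chosen-index oracle.** The algorithm submits $(i,x)$ and receives $f_i(x)$.
- **Bandit oracle.** The algorithm submits $x$. The oracle then draws $i$ uniformly from $[n]$, independently of the past, and returns $(i,f_i(x))$. We call this a *visit* of component $i$.

In both cases values are exact real numbers and any point of $\mathbb R^d$ may be queried. Only queries are counted.

## 4 A New One-Point Proximal Stochastic Method

### Choosing a Direction after the Draw

Suppose that each component has its own list of directions, along which we want its derivatives at a point $o$. A query cannot be tailored to the component that it will draw. However, after seeing that component we can shift all later queries along its direction. If subsequent shifts are much smaller, its next visit completes the desired finite difference.

**Algorithm 1: Probe.**

1. **Input:** a point $o$, a ratio $0<\theta\le1/2$, a run length, and for each component a list of vectors of norm at most one. Set $z_1=o$.
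2. **For** $s=1,2,\dots$ until the run ends:
   - Query $z_s$ and receive $(i,f_i(z_s))$.
   - If the previous visit of $i$ in this run, at step $s'$, started a request, answer it with $(f_i(z_s)-f_i(z_{s'}))/\theta^{s'}$.
   - Remove the next vector $u_s$ from the list of $i$ and start a request for it. If the list is empty, put $u_s=0$.
   - Set $z_{s+1}=z_s+\theta^su_s$.

**Lemma 1.** *Let each $f_i$ be $L$-smooth, and let $G\ge\max_i\|\nabla f_i(o)\|$. A component visited $k+1$ times has its first $k$ requests answered. The answer to a request $u$ is within $4\theta(G+L)$ of $\langle\nabla f_i(o),u\rangle$. Each observed value is within the same distance of $f_i(o)$.*

**Remark 1.** The accuracy is controlled by $\theta$ and costs no queries. The price is precision: a run of length $B$ uses steps as small as $\theta^B$.

### Two Estimators of a Gradient Difference

We now estimate $\nabla f(x)-\nabla f(x')$ as accurately as a first-order mini-batch of size $b\in[1,n]$ would. Let $r=\|x-x'\|$, and return zero if $r=0$. All random directions are independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$. Each phase has an independent $\operatorname{Poi}(n\lambda)$ number of queries. Put $q_k=\Pr(\operatorname{Poi}(\lambda)\ge k)$. In (4) and (5), values and derivatives at the center of a probe are replaced by the outputs of Algorithm 1.

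**Four-visit estimator.** Let $k=\lceil db/n\rceil$. Take $\lambda=(db/n)^{1/4}$ if $db\le n$, and $\lambda=k+1$ otherwise. Give component $i$ random directions $u_{i1},\dots,u_{ik}$. Probe at $x$ and at $x'$ with these same lists. Let $I$ contain the components visited at least $k+1$ times in each probe, and put $\pi=q_{k+1}^2$. Return

$$\frac d{n\pi k}\sum_{i\in I}\sum_{l=1}^k\langle\nabla f_i(x)-\nabla f_i(x'),u_{il}\rangle u_{il}.\tag{4}$$

When $k=1$, a component contributes after four visits.

**Three-visit estimator.** This applies when $d^2b\le n$. Take $\lambda=(d^2b/n)^{1/3}$ and $\pi=q_1q_2$. Independently for each $o\in\{x,x'\}$, run two phases.

1. Query points $x+ru$, with a fresh $u$ each time. A visited component keeps its first point $p_i=x+ru_i$.
2. Probe at $o$, giving each such component the request $(p_i-o)/(2r)$.

Let $I_o$ contain the components whose request is answered. Return $Y_{x'}-Y_x$, where

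$$Y_o=\frac d{n\pi r}\sum_{i\in I_o}\big(f_i(p_i)-f_i(o)-\langle\nabla f_i(o),p_i-o\rangle\big)u_i.\tag{5}$$

Let $\operatorname{Diff}(x,x',b)$ be the applicable estimator with the smaller expected cost.

**Lemma 2.** *Let each $f_i$ be $L$-smooth, and suppose that a bound on their gradient norms at $x$ and $x'$ is known. For every $\zeta>0$, one can choose $\theta$ so that*

$$\mathbb E\|\operatorname{Diff}(x,x',b)-\nabla f(x)+\nabla f(x')\|^2\le\frac{240L^2\|x-x'\|^2}b+\zeta^2.$$

*The expected number of queries is $O(M_0b^{1/3}+db)$.*

**Remark 2.** Three visits occur more often than four, but the variance bound for one term of (5) is larger by a factor of order $d$. This trade-off produces the minimum in $M_0$.

### OP-ProxVR

Let $h=\lfloor\log_4n\rfloor$. For $0\le\ell\le h$ put

$$a_\ell=2^{\min\{\ell,h-\ell\}/4},\qquad b_\ell=4^\ell a_\ell^2\in[1,n],\qquad \zeta^2=\frac{\epsilon^2}{312\sum_{\ell=0}^ha_\ell}.$$

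**Algorithm 2: OP-ProxVR.**

1. **Input:** $x_0$, $L$, $\epsilon$, $\eta$ and $T$.
2. **Initialize:** query each of $x_0,x_0+e_1,\dots,x_0+e_d$ until every index has appeared there. Compute $G_0\ge\max_i\|\nabla f_i(x_0)\|$ from $|\partial_jf_i(x_0)|\le|f_i(x_0+e_j)-f_i(x_0)|+L/2$. A later probe at $o$ uses $G=G_0+L\|o-x_0\|$.
3. **For** $t=0,\dots,T-1$:
   - If $2^h$ divides $t$, probe at $x_t$ with all lists equal to $(e_1,\dots,e_d)$ until every request is answered. Average the answers, with $\theta$ chosen so that the result satisfies $\|v_t-\nabla f(x_t)\|\le\zeta$.
   - Otherwise let $2^\ell$ be the largest power of two dividing $t$. Set $v_t=v_{t-2^\ell}+\operatorname{Diff}(x_t,x_{t-2^\ell},b_\ell)$.
   - Take the step (3).
4. **Output:** $\hat x$, uniform on $x_0,\dots,x_{T-1}$.

**Lemma 3.** *If each $f_i$ is $L$-smooth, Algorithm 2 satisfies*

$$\sum_{t<T}\mathbb E\|v_t-\nabla f(x_t)\|^2\le(202L)^2\sum_{t<T}\mathbb E\|x_{t+1}-x_t\|^2+\frac{T\epsilon^2}{24}.$$

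## 5 Convergence Analysis

**Assumption 1.** Each $f_i$ is $L$-smooth: $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^d$.

**Assumption 2.** The function $\psi$ is proper, closed and convex, and $F(x_0)-\inf F\le\Delta$.

The gradient mapping is $g_\eta(x)=\eta^{-1}\big(x-\operatorname{Prox}_{\eta\psi}(x-\eta\nabla f(x))\big)$. It equals $\nabla f(x)$ when $\psi=0$.

**Definition 1.** An algorithm is *$\epsilon$-accurate* if $\mathbb E\|g_\eta(\hat x)\|^2\le\epsilon^2$, with $\eta=1/(500L)$, on every instance satisfying Assumptions 1 and 2. Its *cost* is its worst-case expected number of queries. It may know $n,d,L,\Delta$ and $\epsilon$.

### Convergence Analysis of OP-ProxVR

**Theorem 1.** *Let $n,d\ge1$, $\eta=1/(500L)$ and $T=\lceil2\cdot10^4K\rceil$. With the exact bandit oracle, Algorithm 2 is $\epsilon$-accurate and has cost*

$$O\big(nd\log(2n)+MK\big).$$

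### Lower Bounds

In the next two theorems, $\Lambda=\log(ndK)$, and $c,C_0>0$ are absolute constants.

**Theorem 2.** *Let $K\ge C_0$ and $d\ge C_0\Lambda^2$. Every $\epsilon$-accurate randomized algorithm with the chosen-index oracle has cost at least*

$$c\big(nd+d\sqrt n\,K/\Lambda^3\big).$$

**Theorem 3.** *Let $K\ge C_0$ and $d\ge C_0\Lambda^2$. Every $\epsilon$-accurate randomized algorithm with the bandit oracle has cost at least*

$$c\big(nd+MK/\Lambda^4\big).$$

**Remark 3.** Both bounds already hold for $\psi=0$, with unrestricted query points, outputs and memory. Under their hypotheses, Theorems 1 and 3 show that the bandit complexity is $\tilde\Theta(nd+MK)$. For $d\ge n^{1/3}$, Theorem 2 shows that choosing the component saves at most logarithmic factors. In polylogarithmic dimension satisfying the hypotheses, the coefficient of $K$ is $\tilde\Theta(n^{2/3})$ with bandit feedback, while chosen indices permit $\tilde O(\sqrt n)$ for $\psi=0$.

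The proofs are given in the supplementary material.

## 6 Conclusions

With one exact value per random sample, variance reduction retains the rate $O(1/T)$. The cost per iteration in (2) is optimal up to logarithms when $K\ge C_0$ and $d\ge C_0\Lambda^2$. Its three regimes correspond to three visits, four visits, and the cost of variance reduction with chosen indices.

The upper bound relies on high precision, and we do not claim it for noisy or rounded values. The lower bounds concern Assumptions 1 and 2 only, so an additional small bound on the gradients may permit faster methods. The logarithmic gap and the dimensions below $C_0\Lambda^2$ are not settled here.

## References

- Arjevani, Y.; Daniely, A.; Jegelka, S.; and Lin, H. 2020. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273.
- Ben-Eliezer, O., and Yogev, E. 2020. The adversarial robustness of sampling. *PODS*.
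- Bubeck, S., and Mikulincer, D. 2020. How to trap a gradient flow. *COLT*.
- Carmon, Y.; Duchi, J.; Hinder, O.; and Sidford, A. 2020. Lower bounds for finding stationary points I. *Mathematical Programming* 184.
- Fang, C.; Li, C. J.; Lin, Z.; and Zhang, T. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Flaxman, A.; Kalai, A.; and McMahan, H. B. 2005. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*.
- Ghadimi, S.; Lan, G.; and Zhang, H. 2016. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming* 155.
- Huang, F.; Gu, B.; Huo, Z.; Chen, S.; and Huang, H. 2019. Faster gradient-free proximal stochastic methods for nonconvex nonsmooth optimization. *AAAI*. arXiv:1902.06158.
- Ji, K.; Wang, Z.; Zhou, Y.; and Liang, Y. 2019. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. *ICML*.
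- Peng, Y.; Tang, Z.; and Jia, W. 2026. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- Vavasis, S. 1993. Black-box complexity of local minimization. *SIAM Journal on Optimization* 3.
- Xia, Y., and Yuan, X.-T. 2026. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
- Zhang, S., and Tang, Y. 2026. ZIVR: An incremental variance reduction technique for zeroth-order composite problems. arXiv:2601.05056.
- Zhang, Y.; Zhou, Y.; Ji, K.; and Zavlanos, M. 2022. A new one-point residual-feedback oracle for black-box learning and control. *Automatica* 136.
- Zhou, D.; Xu, P.; and Gu, Q. 2018. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.

## Supplementary Materials

**Notations.** The symbols $c,C$ denote positive absolute constants that may change from line to line. The constant $C_0$ is chosen last. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Bounds on second derivatives of $C^{1,1}$ functions hold almost everywhere. Auxiliary symbols from Section A are reused in Sections B–D.

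### A. Convergence Analysis of OP-ProxVR

**Proof of Lemma 1.** All queried points lie within $2\theta\le1$ of $o$. On this ball $\|\nabla f_i\|\le G+L$, which proves the claim about values.

If a request $u$ starts at step $s'$ and is answered at step $s$, then

$$z_s-z_{s'}=\theta^{s'}(u+e),\qquad\|e\|\le\sum_{k\ge1}\theta^k\le2\theta.$$

By the mean value theorem, the answer is $\langle\nabla f_i(\bar z),u+e\rangle$ for some $\bar z$ in the ball. Its error is at most $2\theta L+2\theta(G+L)$. ∎

**Proof of Lemma 2.** First use exact values and derivatives in (4) and (5). By Poisson splitting, the visit counts are independent $\operatorname{Poi}(\lambda)$ variables across components and phases. Each component therefore contributes independently with probability $\pi$, and this event is independent of its directions. Also $\mathbb Eu=0$ and $\mathbb E[d\,uu^\top]$ is the identity.

*Four visits.* The estimator (4) is unbiased. Since $k\le d$, every fixed vector $a$ satisfies

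$$\mathbb E\Big\|\frac dk\sum_{l=1}^k\langle a,u_{il}\rangle u_{il}\Big\|^2=\Big(1+\frac{d-1}k\Big)\|a\|^2\le\frac{2d}k\|a\|^2.$$

Its variance is thus at most $2dL^2r^2/(n\pi k)$. If $db\le n$, then $q_2\ge\lambda^2/(2e)$. Otherwise $q_{k+1}\ge1/2$, because a Poisson variable with integer mean has that mean as a median. In both cases $n\pi k\ge db/30$, so the variance is at most $60L^2r^2/b$. The expected cost is $2n^{3/4}(db)^{1/4}$ in the first case and at most $6db$ in the second.

*Three visits.* We have

$$\mathbb EY_o=\frac dr\,\mathbb E[f(x+ru)u]-\nabla f(o).$$

The first term does not depend on $o$, so $Y_{x'}-Y_x$ is unbiased. Each Taylor remainder in (5) has absolute value at most $2Lr^2$, and $\pi\ge\lambda^3/(2e^2)\ge\lambda^3/15$. Each $Y_o$ therefore has variance at most

$$\frac{4d^2L^2r^2}{n\pi}\le\frac{60L^2r^2}b.$$

Their difference has variance at most $120L^2r^2/b$. The expected cost is $4n\lambda=4(nd)^{2/3}b^{1/3}$.

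*Probe errors and cost.* Let $\delta=4\theta(G+L)$. Using the probe outputs changes (4) by at most $2d\delta/\pi$, and each $Y_o$ by at most $d(1+2r)\delta/(\pi r)$. Choose $\theta$ so that the total change is at most $\zeta/\sqrt2$. This gives the stated mean-square bound.

If $d^2b\le n$, both estimators apply and the cost bound follows. If $d^2b>n$, the four-visit cost is at most $2\min\{n,n^{3/4}(db)^{1/4}\}+6db$, and $n\le(nd)^{2/3}b^{1/3}$. The bound follows again. ∎

**Proof of Lemma 3.** Let $\xi_t$ be the error of the new estimate made at time $t$. Give $t$ level $h$ if $2^h$ divides $t$, and otherwise the level $\ell$ used by the algorithm. Unrolling the recursion expresses $v_t-\nabla f(x_t)$ as a sum of errors $\xi_s$ with distinct levels. Since $\sum_\ell a_\ell^{-1}\le13$, Cauchy–Schwarz gives

$$\|v_t-\nabla f(x_t)\|^2\le13\sum_sa_{\operatorname{level}(s)}\|\xi_s\|^2.$$

An error of level $\ell<h$ appears for at most $2^\ell$ values of $t$. Lemma 2, applied conditionally on the past, gives

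$$\mathbb E\|\xi_s\|^2\le\frac{240L^22^\ell}{b_\ell}\sum_{k=s-2^\ell}^{s-1}\mathbb E\|x_{k+1}-x_k\|^2+\zeta^2.$$

For a fixed level these ranges of $k$ are disjoint. Errors of level $h$ have norm at most $\zeta$. After summing over $t$, each $\mathbb E\|x_{k+1}-x_k\|^2$ has coefficient at most

$$13\cdot240L^2\sum_\ell\frac{a_\ell4^\ell}{b_\ell}\le240\cdot13^2L^2\le(202L)^2.$$

The remaining terms total at most $13T\zeta^2\sum_\ell a_\ell=T\epsilon^2/24$. ∎

**Proof of Theorem 1.** Put $\delta_t=x_{t+1}-x_t$ and $E_t=v_t-\nabla f(x_t)$. Their second moments are finite, by induction from Lemma 2. Optimality in (3) gives

$$\psi(x_{t+1})+\langle v_t,\delta_t\rangle+\|\delta_t\|^2/\eta\le\psi(x_t).$$

Smoothness, Young's inequality and $\eta\le1/(2L)$ then imply

$$F(x_{t+1})\le F(x_t)+\frac\eta2\|E_t\|^2-\frac{\|\delta_t\|^2}{4\eta}.$$

Let $S=\eta^{-2}\sum_{t<T}\mathbb E\|\delta_t\|^2$. Lemma 3 gives $\sum_t\mathbb E\|E_t\|^2\le S/4+T\epsilon^2/24$. Summing the descent inequality yields $S\le8\Delta/\eta+T\epsilon^2/6$.

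The proximal map is nonexpansive, so $\|g_\eta(x_t)\|\le\|\delta_t\|/\eta+\|E_t\|$. Hence

$$\mathbb E\|g_\eta(\hat x)\|^2\le\frac{5S}{2T}+\frac{\epsilon^2}{12}\le\frac{20\Delta}{\eta T}+\frac{\epsilon^2}2\le\epsilon^2.$$

Initialization costs $O(nd\log(2n))$ expected queries by the coupon collector bound. A full probe ends when every component has $d+1$ visits. Chernoff's inequality and a union bound show that its expected length is $O(n(d+\log n))$. There are at most $1+2T/\sqrt n$ full probes, and $\sqrt n\log n=O(n^{2/3})=O(M_0)$.

Level $\ell<h$ is used at most $T2^{-\ell}$ times. By Lemma 2, these calls cost at most

$$CT\sum_{\ell<h}2^{-\ell}\big(M_0b_\ell^{1/3}+db_\ell\big)\le CT\sum_{\ell<h}\big(M_02^{-\ell/6}+d\,2^{(h+\ell)/2}\big)=O(TM).$$

Finally, $T=O(1+K)$ and $M\le2nd$. ∎

### B. A Hard Function in Low Dimension

We first bound the chance of locating a Gaussian vector from exact linear measurements.

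**Lemma 4.** *Let $X$ be a standard Gaussian vector, let $P$ have $m\ge10$ orthonormal rows, and put $w=PX/\sqrt m$. A procedure makes at most $Q$ measurements $\langle a_s,X\rangle$ and names at most $Q+1$ points $y_s$. Each choice depends only on earlier answers and on randomness independent of $X$. Let $\Pi$ be the projection onto the span of all the $a_s$, and let $\mathcal I=\operatorname{tr}(P\Pi P^\top)$. Then*

$$\Pr\big(\exists s:\|y_s-w\|<1/2\big)\le\Pr(\mathcal I>m/4)+(Q+1)e^{-m/25}.$$

**Proof.** Let $\Pi'$ be the projection onto the measurements made before $y_s$ is chosen. By induction on the measurements, the conditional law of $X$ at that time is Gaussian with covariance $I-\Pi'$.

Suppose that $\operatorname{tr}(P\Pi'P^\top)\le m/4$. The conditional covariance of $w$ then has trace at least $3/4$ and norm at most $1/m$. Thus $\|y_s-w\|$ is an $m^{-1/2}$-Lipschitz function of a standard Gaussian, with second moment at least $3/4$. Its mean is at least $\sqrt{3/4-1/m}\ge0.8$ by the Poincaré inequality. Gaussian concentration bounds its probability of being below $1/2$ by $e^{-m/25}$.

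The trace is nondecreasing along the run, so a union bound finishes the proof. ∎

**Construction.** Let $S(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. For $0\le a<b$ put

$$\varphi_{a,b}(r)=1-S\Big(\frac{r-a}{b-a}\Big).$$

This cutoff equals $1$ for $r\le a$, equals $0$ for $r\ge b$, and has negative derivative in between. The function $\varphi_{a,b}(\|\cdot\|)$ is $C^{1,1}$, with bounds independent of the dimension.

Take a complete binary tree of height $h$, with leaves $j=0,\dots,J-1$ from left to right, where $J=2^h$. Write $x=(\tau,y,z)$, with $\tau\in\mathbb R$ and $y\in\mathbb R^m$. The vector $z$ consists of $2h+1$ blocks in $\mathbb R^k$. The root has its own block. At each lower height, all left children share one block and all right children share another.

A node $\nu$ of height $\ell$, with block $z_\nu$, has a *secret* $v_\nu\in\mathbb R^k$ of norm $10$. Define

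$$r_\nu=\|2^{-\ell/2}z_\nu-v_\nu\|,\qquad D_\nu=\varphi_{1,2}(r_\nu),\qquad O_\nu=\varphi_{3,4}(r_\nu).$$

Leaf $j$ has position $\tau_j=4j$ and a *key* $w_j\in\mathbb R^m$. An internal node $\nu$ has the position $\tau_\nu$ of its leftmost leaf. For a leaf, let

$$B_j=\varphi_{1/4,1/2}(\|y-w_j\|)\,\varphi_{0,50}(r_j)+\varphi_{0,40}(|\tau-\tau_j|).$$

We call $\varphi_{1/4,1/2}(\|y-w_j\|)$ its *opening factor*. For an internal node of height $\ell$ with left child $\alpha$ and right child $\beta$, let

$$B_\nu=R_\alpha+D_\alpha R_\beta+2^\ell\Big[D_\alpha D_\beta\,\varphi_{0,50}(r_\nu)+\varphi_{4,40}(2^{-\ell}|\tau-\tau_\nu|)\Big].$$

For every node, let

$$R_\nu=2^\ell\varphi_{0,5}(r_\nu)+O_\nu W_\ell+(1-O_\nu)B_\nu,\qquad W_\ell=(3\ell+2)2^\ell.$$

By induction, $0\le B_\nu\le W_\ell$ and $0\le R_\nu\le(3\ell+3)2^\ell$. Approaching a secret replaces its whole subtree by a constant, which frees the lower blocks for reuse.

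Finally, put $\gamma=10^{-5}$ and $c_0=\gamma/4$, and define

$$s_j(\tau,y)=\varphi_{1,2}(|\tau-\tau_j|)\,\varphi_{10,20}(\|y\|)\,y,$$

$$V(x)=\tfrac12(|\tau|-4J)_+^2+\tfrac\gamma2\|y\|^2+\tfrac12\sum_{\text{blocks}}\big(\|z_{\rm block}\|-10\cdot2^{\ell/2}\big)_+^2,$$

$$H(x)=V(x)-\gamma\sum_j\langle w_j,s_j(\tau,y)\rangle-R_{\rm root}(x).\tag{6}$$

In $V$, the number $\ell$ is the height of the block.

**Lemma 5.** *Suppose that all $\|w_j\|\le2$. Then $H$ is $C(h+1)^2$-smooth, $H(0)\le0$, and $H\ge V-C(h+1)J$. Moreover, $\|\nabla H(x)\|<c_0$ implies $r_{\rm root}\le1$.*

**Proof.** At most one $s_j$ is nonzero at any point. The bounds on values follow from this and the bounds on $R_\nu$.

*Smoothness.* For an internal node write

$$B_\nu=(1-O_\alpha)B_\alpha+D_\alpha(1-O_\beta)B_\beta+U_\nu.$$

The two coefficients lie in $[0,1]$ and have disjoint supports. The remainder $U_\nu$ is a sum of boundedly many products of cutoffs, with coefficients at most $W_\ell$. All these cutoffs have first derivatives $O(2^{-\ell/2})$ and second derivatives $O(2^{-\ell})$.

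Let $G_\ell$ and $L_\ell$ be the suprema of $\|\nabla B_\nu\|$ and $\|\nabla^2B_\nu\|$ at height $\ell$. Then $G_0,L_0\le C$, and

$$G_\ell\le G_{\ell-1}+CW_\ell2^{-\ell/2},\qquad L_\ell\le L_{\ell-1}+C2^{-\ell/2}G_{\ell-1}+CW_\ell2^{-\ell}.$$

Hence $G_\ell\le C(\ell+1)2^{\ell/2}$ and $L_\ell\le C(\ell+1)^2$. The same bounds follow for $R_\nu$. The other terms of (6) are $C$-smooth.

*Small gradients.* Fix $x$ with $\|\nabla H(x)\|<c_0$. Call $\nu$ *active* if both of the following hold:

- every proper ancestor of $\nu$ has $r\ge4$;
- whenever $\nu$ or one of its ancestors is a right child, its left sibling has $r\le1$.

The root is active. We show by induction on height that every active node has $r_\nu\le1$.

If $\nu$ is active, $R_\nu$ enters $R_{\rm root}$ with coefficient one. If $\mu$ is the sibling of a proper ancestor of $\nu$, then $B_\mu$ has coefficient zero near $x$. Indeed, $O_\mu=1$ when $\mu$ is a left child, and its sibling has $D=0$ when $\mu$ is a right child. Every other node sharing the block of $\nu$ enters only through such a $B_\mu$.

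Near $x$, therefore, $R_{\rm root}$ depends on $z_\nu$ only through $r_\nu$. Every term of its derivative in $r_\nu$ is nonpositive, since $0\le B_\nu\le W_\ell$.

Suppose that $r_\nu>1$. Let $\partial$ denote the derivative in the block $z_\nu$, in the unit direction away from $2^{\ell/2}v_\nu$. Then

$$\partial V\ge\frac{(\|z_\nu\|-10\cdot2^{\ell/2})_+^2}{2^{\ell/2}r_\nu}\ge0.$$

For $r_\nu\ge40$ this is at least $10$. For $1\le r_\nu\le4$, the term $2^\ell\varphi_{0,5}(r_\nu)$ gives $\partial H\ge0.1$. So $4<r_\nu<40$ and $O_\nu=0$. On this range $|\varphi_{0,50}'|\ge0.008>c_0$. To reach a contradiction, it now suffices to show that $D_\alpha D_\beta=1$ for an internal node, or that the opening factor is one for a leaf.

If $\nu$ is internal, its left child is active, so $r_\alpha\le1$ by induction. Its right child is then active, so $r_\beta\le1$. Thus $D_\alpha D_\beta=1$.

If $\nu$ is a leaf $j$, the function $B$ of its sibling also has coefficient zero near $x$. The only cutoffs of $\tau$ remaining in $R_{\rm root}$ are those of $j$ and its ancestors, each with coefficient one. An ancestor $\mu$ of height $\ell$ has $|\tau_\mu-\tau_j|<4\cdot2^\ell$. These cutoffs and $V$ therefore all contribute nonnegatively to $\operatorname{sign}(\tau-\tau_j)\,\partial_\tau H$. If $|\tau-\tau_j|\ge1$, one of them contributes at least $1/300$:

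- the leaf, if $1\le|\tau-\tau_j|\le20$;
- the ancestor of height $\ell\ge1$, if $10\cdot2^\ell\le|\tau-\tau_j|\le20\cdot2^\ell$;
- the function $V$, if $|\tau-\tau_j|\ge20J$.

The sum in (6) contributes at most $60\gamma$ in absolute value, so $|\tau-\tau_j|<1$.

If $\|y\|>10$, all opening factors vanish locally and $\|\nabla_yH\|\ge\gamma(10-4\cdot2)>c_0$. Thus $\|y\|\le10$. There $\nabla_yH=\gamma'(y-w_j)$ for some $\gamma'\ge\gamma$. Hence $\|y-w_j\|<1/4$, and the opening factor is one. ∎

Say that a point *finds* $\nu$ if $r_\nu<5$, and that it *opens* key $j$ if $\|y-w_j\|<1/2$.

**Lemma 6.** *Draw the secrets uniformly from the sphere of radius $10$, independently of each other and of everything else. Suppose that the functions $f_i-H$ do not depend on them. For an algorithm making at most $Q$ queries to either oracle, the following holds except with probability $2J(Q+1)e^{-3k/8}$: if the output finds the root, then every key is opened by some query.*

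**Proof.** Say that a point *unlocks* a leaf if it opens its key, and unlocks an internal node if it finds both children.

Fix $\nu$, and modify the instance by replacing every cutoff of $r_\nu$ with zero. The modified instance is independent of $v_\nu$. It agrees with the original at every point that neither finds nor unlocks $\nu$.

Run the algorithm on both instances with the same randomness. If the original run finds $\nu$ with no earlier query unlocking it, then the modified run also finds $\nu$. Finding $\nu$ requires the angle between $z_\nu$ and $v_\nu$ to be less than $30^\circ$. For a point independent of $v_\nu$, the spherical cap bound gives probability at most $e^{-3k/8}$.

Take a union bound over the $Q+1$ points and the fewer than $2J$ nodes. Outside the resulting event, every node that is found has been unlocked by a query. Descending from the root proves the claim. ∎

**Scaling.** Call a random instance with $\psi=0$ and $x_0=0$ *$(Q,\bar L,\bar\Delta)$-hard* if every algorithm with at most $Q$ queries meets the following event with probability at least $0.9$: the components are $\bar L$-smooth, the gap is at most $\bar\Delta$, and the output has $\|\nabla f\|\ge c_0/2$.

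Such an instance forces cost at least $Q/4$ whenever

$$\bar L\bar\Delta\le c_0^2K/16.\tag{7}$$

To see this, replace $f_i(x)$ by $(La^2/\bar L)f_i(x/a)$, where $a=4\bar L\epsilon/(c_0L)$. The smoothness bound becomes $L$, the gap bound becomes at most $\Delta$, and the gradient threshold becomes $2\epsilon$. An $\epsilon$-accurate algorithm of cost below $Q/4$ can be stopped when it exceeds $Q$ queries. By Markov's inequality, on each admissible instance its output then has gradient norm at least $2\epsilon$ with probability at most $1/2$. This contradicts hardness.

Whenever we use (6), we will have $J\le K$ and $Q\le ndK$. Take $k=\lceil10\Lambda\rceil$ and $m=d-1-(2h+1)k$. For large $C_0$ we have $m\ge d/2$, and the exceptional probability in Lemma 6 is below $0.01$.

### C. Lower Bound for the Chosen-Index Oracle

**Proof of Theorem 2.** Let $X_1,\dots,X_n$ be independent standard Gaussians in $\mathbb R^m$. Put $w^{(i)}=\sqrt{n/m}\,X_i$ and $w=n^{-1}\sum_iw^{(i)}$. This is the setting of Lemma 4 with $P=n^{-1/2}[I\ \cdots\ I]$. If each of $q$ measurements involves only one $X_i$, then $\Pi$ is block diagonal, and

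$$\mathcal I=\operatorname{rank}(\Pi)/n\le q/n.\tag{8}$$

*The term $nd$.* Take $m=d$ and $f_i(x)=\|x\|^2/2-\langle w^{(i)},x\rangle$. Then $\nabla f(x)=x-w$, and the gap is at most $2$ except with probability $e^{-d/2}$. Lemma 4 and (8) show that this instance is $(nd/4,1,2)$-hard. Condition (7) holds because $K\ge C_0$.

*The second term.* Let $J$ be the largest power of two at most $cK/(\sqrt n\Lambda^3)$, for a small constant $c$. If none exists, the term $nd$ already proves the theorem.

Generate each key independently as above, so that $w_j=n^{-1}\sum_iw_j^{(i)}$. Obtain $f_i$ from $H$ by replacing $w_j$ with $w_j^{(i)}$ in the sum in (6). Leave the opening factors unchanged. Then $f=H$. With probability at least $0.99$, all $\|w_j\|\le2$ and all $\|w_j^{(i)}\|\le2\sqrt n$. On this event Lemma 5 gives $\bar L=C\sqrt n\Lambda^2$ and $\bar\Delta=C\Lambda J$, so (7) holds.

Let $Q=nmJ/4$. Fix $j$, condition on the secrets and on the vectors defining the other keys, and replace the opening factor of $j$ with zero. The original and modified runs coincide through the choice of the first query that opens $j$. In the modified run, a query with $|\tau-\tau_j|<2$ measures one $w_j^{(i)}$ linearly. Other queries reveal nothing about these vectors.

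Stop this run before the number of queries in the window $|\tau-\tau_j|<2$ exceeds $nm/4$. By Lemma 4 and (8), the probability that the original run opens $j$ with at most $nm/4$ queries in its window is at most $(Q+1)e^{-m/25}$.

The windows are disjoint, so one of them receives at most $nm/4$ queries. All keys are therefore opened with probability at most $J(Q+1)e^{-m/25}<0.01$. Lemmas 5 and 6 show that the instance is $(Q,\bar L,\bar\Delta)$-hard. Finally, $Q\ge cd\sqrt nK/\Lambda^3$. ∎

### D. Lower Bound for the Bandit Oracle

Theorem 2 also applies to the bandit oracle, and $M_0\le d\sqrt n$ when $d\ge n^{1/3}$. We may therefore assume $d<n^{1/3}$. Let $J$ be the largest power of two at most $cK/\Lambda^3$. If none exists, the term $nd$ suffices, since $M\le2nd$.

For a small absolute constant $c_1$, put

$$\lambda=c_1\min\Big\{\Big(\frac{m^2}n\Big)^{1/3},\Big(\frac m{n\Lambda}\Big)^{1/4}\Big\},\qquad Q=\frac{n\lambda J}6.$$

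Let $g$ be the smallest power of two at least $1/\lambda$. Then $256\le g\le2n^{1/3}/c_1$, and $\log g\le\Lambda$ for large $C_0$.

Write $p=(\tau,y)$. For each scale $\sigma\in\{1,2,4,\dots,g\}$ and center $\bar p=(\bar\tau,0)$ with $\bar\tau\in\sigma\mathbb Z\cap[0,4J]$, define

$$\Phi_{\sigma,\bar p}(p)=\varphi_{2,3}\Big(\frac{\|p-\bar p\|}\sigma\Big)\Big(\sigma^2,\ \sigma(\tau-\bar\tau),\ \|p-\bar p\|^2,\ \frac{\sigma y}{\sqrt m}\Big)\in\mathbb R^{m+3}.\tag{9}$$

Let $\Phi$ concatenate these vectors. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_n$ and independent keys $w_j\sim N(0,I/m)$. The instance is

$$f_i(x)=H(x)+\langle\xi_i,\Phi(p)\rangle.\tag{10}$$

The added term can imitate a change of key on any three visits of a component. The next lemma quantifies this.

**Lemma 7.** *Let $o=(\tau_j,0)$. Consider at most three points, the nearest of which is within distance $21$ of $o$. Let $\rho_2\le\rho_3$ be the second and third distances from $o$, raised to $1$ if smaller and set to infinity if missing. There is a map*

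$$\Theta(p)=a+A(p-o)+\kappa\|p-o\|^2,\qquad a,\kappa\in\mathbb R^m,$$

*that agrees with $s_j$ at these points and satisfies*

$$\|a\|\le C,\qquad\|A\|_F\le\frac C{\rho_2},\qquad\|\kappa\|\le\frac C{\rho_2\rho_3}.$$

**Proof.** Removing duplicate points only strengthens the bounds, so assume that the points are distinct. The map $s_j$ vanishes outside the ball of radius $21$ about $o$. It is bounded by $C$, and both it and its Jacobian $Ds_j$ are $C$-Lipschitz.

Any two of the given points satisfy

$$\|s_j(p)-s_j(p')\|\le C\|p-p'\|/\rho_2.\tag{11}$$

For $\rho_2\le42$ this is the Lipschitz bound. Otherwise only the nearest point can have a nonzero value, and its distance to the others is at least $\rho_2/2$.

For one point use a constant map. For two points use the affine interpolant with gradient along their difference, and apply (11).

For three points, let $p',p''$ be the closest pair, let $p'''$ be the remaining point, and let $D$ be the diameter. The angle at $p'''$ is at most $60^\circ$. Hence $q(p)=\langle p-p',p-p''\rangle$ satisfies $q(p''')\ge D^2/4$. Given a matrix $A_0$ with $A_0(p''-p')=s_j(p'')-s_j(p')$, an interpolant is

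$$\Theta(p)=s_j(p')+A_0(p-p')+\kappa q(p),\qquad\kappa=\frac{s_j(p''')-s_j(p')-A_0(p'''-p')}{q(p''')}.$$

If $\rho_3>42$, take $A_0$ to vanish on $(p''-p')^\perp$. By (11), $\|A_0\|_F\le C/\rho_2$, and the numerator of $\kappa$ has norm at most $CD/\rho_2$. Since $D\ge\rho_3/2$, the bound on $\kappa$ follows.

If $\rho_3\le42$, average $Ds_j$ over the segment $[p',p'']$. Let $A_0$ be this average composed with the projection onto $\operatorname{span}\{p''-p',p'''-p'\}$. It has rank at most two, so $\|A_0\|_F\le C$. The numerator has norm at most $CD^2$, so $\|\kappa\|\le C$, as required.

In both cases $A=A_0+\kappa(2o-p'-p'')^\top$, whence $\|A\|_F\le C/\rho_2$. For any number of points, evaluating $\Theta$ at the nearest one gives $\|a\|\le C$. ∎

Call key $j$ *quiet* in a run if, for every $R\ge1$, at most $n\lambda R$ queries have $|\tau-\tau_j|\le R$.

**Lemma 8.** *If $c_1$ is small enough, then for every bandit algorithm making at most $Q$ queries on (10), and for every $j$,*

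$$\Pr(j\text{ is quiet and is opened})\le1/40.$$

**Proof.** Condition on the secrets and the other keys. Replace the opening factor of $j$ with zero. Stop the modified run just before any query that would make $j$ cease to be quiet. If $j$ is quiet and opened in the original run, it is also opened in this stopped run.

Put $X=(X_0,\xi_1,\dots,\xi_n)$, where $X_0=\sqrt m\,w_j$. Up to a known term, a visit of component $i$ at $p$ returns

$$-\frac\gamma{\sqrt m}\langle s_j(p),X_0\rangle+\langle\Phi(p),\xi_i\rangle.\tag{12}$$

Lemma 4 applies with $PX=X_0$. It remains to bound $\mathbb E\mathcal I$.

*Step 1: interpolation for one component.* Let $o=(\tau_j,0)$, and measure distances in the variable $p$. Call a component *crowded* if at least four of its visits lie within distance $200$ of $o$. Let $Z$ be the total number of visits of crowded components in that ball.

Consider an uncrowded component $i$ with a visit within distance $21$ of $o$. For $l=2,3,4$, let $\rho_l$ be the distance of its $l$-th nearest visit, clipped to $[1,g]$. Put $\rho_l=g$ if there is no such visit. Then $\rho_4\ge200$.

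Apply Lemma 7 to its three nearest visits, or to all of them if there are fewer. The bounds remain valid with the clipped distances. Let $\sigma$ be the largest power of two at most $\rho_4/4$, and choose a center $\bar p$ of that scale with $\|\bar p-o\|\le\sigma$.

The cutoff in (9) equals one on the support of $s_j$, because $\sigma\ge32$. It vanishes at the fourth nearest visit and at all farther ones. Thus its product with $\Theta$ agrees with $s_j$ at every visit of component $i$.

Write $A=[A_\tau\ A_y]$ and $\delta=\bar\tau-\tau_j$, so that $|\delta|\le\sigma$. In the four groups of features in (9), this product has coefficients

$$\frac{a+\delta A_\tau+\delta^2\kappa}{\sigma^2},\qquad\frac{A_\tau+2\delta\kappa}\sigma,\qquad\kappa,\qquad\frac{\sqrt m\,A_y}\sigma.$$

Since $\sigma\ge\rho_4/8$, we obtain a matrix $E_i$ such that $\Phi(p)^\top E_i=s_j(p)^\top$ at every visit of $i$, and

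$$\|E_i\|_F^2\le C\Big(\frac1{\rho_2^2\rho_3^2}+\frac m{\rho_2^2\rho_4^2}\Big).\tag{13}$$

For all other components put $E_i=0$.

*Step 2: the information bound.* Let $U\subseteq\mathbb R^m$ be the orthogonal complement of the vectors $s_j(p)$ over all visits of crowded components. It has codimension at most $Z$. For $v\in U$, every measurement (12) annihilates

$$\Big(v,\ \frac\gamma{\sqrt m}E_1v,\ \dots,\ \frac\gamma{\sqrt m}E_nv\Big).$$

Therefore $\|\Pi P^\top v\|^2\le m^{-1}\sum_i\|E_iv\|^2$. Summing over orthonormal bases of $U$ and $U^\perp$ gives

$$\mathcal I\le Z+\frac1m\sum_i\|E_i\|_F^2.\tag{14}$$

*Step 3: counting repeated visits.* Fix a component $i$ and radii $R_1,\dots,R_q\ge1$. Consider ordered tuples of $q$ distinct visits of $i$, with the $l$-th within distance $R_l$ of $o$. Their expected number is at most

$$\prod_{l=1}^q(\lambda R_l).\tag{15}$$

Indeed, specify the $l$-th member by its rank in time among all queries within distance $R_l$. The stopping rule leaves at most $n\lambda R_l$ possible ranks. Whether a query has a specified rank is known before its index is drawn. The probability that $q$ distinct specified queries occur and all draw $i$ is therefore at most $n^{-q}$. This proves (15) for arbitrary adaptive queries.

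A component with $N\ge4$ visits in a ball has at least $N$ ordered quadruples there. Hence $\mathbb EZ\le n(200\lambda)^4$.

For powers of two $1\le R_2\le\dots\le R_q\le g$, with $q\in\{3,4\}$, (15) also gives

$$\Pr\big(i\text{ visits within distance }21,\ \rho_2\le R_2,\dots,\rho_q\le R_q\big)\le21\lambda^qR_2\cdots R_q.$$

Here a condition with $R_l=g$ is simply dropped, which is allowed because $\lambda g\ge1$. Rounding the distances in (13) up to powers of two yields

$$\mathbb E\|E_i\|_F^2\le C\lambda^3\sum_{R_2\le R_3}\frac1{R_2R_3}+Cm\lambda^4\sum_{R_2\le R_3\le R_4}\frac{R_3}{R_2R_4}\le C(\lambda^3+m\lambda^4\Lambda).$$

By (14) and the choice of $\lambda$,

$$\mathbb E\mathcal I\le C\Big(\frac{n\lambda^3}m+n\lambda^4\Lambda\Big)\le Cc_1^3m.$$

For small $c_1$, Markov's inequality gives $\Pr(\mathcal I>m/4)\le1/50$. For large $C_0$ we have $(Q+1)e^{-m/25}\le1/200$. Lemma 4 completes the proof. ∎

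**Proof of Theorem 3.** We show that (10) is $(Q,C\Lambda^2,C\Lambda J)$-hard.

*Regularity.* There are $e^{O(\Lambda)}$ Gaussian blocks. By Gaussian tail bounds, the following all hold with probability at least $0.99$:

- every key has norm at most $2$;
- in each block of each $\xi_i$, the first three entries have absolute value at most $C\sqrt\Lambda$, and the remaining vector has norm at most $2\sqrt m$;
- the same block bounds hold for $n^{-1/2}\sum_i\xi_i$.

At each scale, at most six cutoffs in (9) are nonzero at a point. On this event, scale $\sigma$ contributes at most $C\sqrt\Lambda$ to the Hessian norm of a component. It contributes at most $C\sigma\sqrt{\Lambda/n}$ to the gradient norm of $f-H$. Every $f_i$ is therefore $C\Lambda^2$-smooth. Since $n^{1/3}>d\ge C_0\Lambda^2$, we also have

$$\|\nabla(f-H)\|\le Cg\sqrt{\frac\Lambda n}\le\frac C{c_1}\sqrt{\frac\Lambda d}\le\frac{c_0}2.\tag{16}$$

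The function $f-H$ depends only on $(\tau,y)$. Lemma 5 and (16) give

$$f(x)-f(0)\ge V(x)-C\Lambda J-\tfrac{c_0}2(|\tau|+\|y\|)\ge-C'\Lambda J.$$

*At least half of the keys are quiet.* For each key that is not quiet, choose an interval $[\tau_j-R,\tau_j+R]$ with $R\ge1$ that contains more than $n\lambda R$ queries. Select disjoint intervals greedily, in decreasing order of radius. Their threefold enlargements cover all these keys, and an enlargement contains at most $6R/4+1\le3R$ keys. So at most $3Q/(n\lambda)=J/2$ keys are not quiet.

*Conclusion.* If all keys are opened, at least $J/2$ are both quiet and opened. By Lemma 8 and Markov's inequality, this has probability at most $1/20$. Together with Lemma 6, this shows that with probability at least $0.9$ the regularity bounds hold and the output does not find the root. Lemma 5 and (16) then give $\|\nabla f(\hat x)\|\ge c_0/2$.

The choice of $J$ ensures (7). The cost is therefore at least

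$$\frac Q4=\frac{n\lambda J}{24}\ge c\,\frac{M_0K}{\Lambda^4}.$$

Combining this with Theorem 2 proves Theorem 3. ∎
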